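# Matrix Rank Is Hard to Type: Lower Bounds for Duet-Style Verification of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Type systems such as Fuzz and Duet prove differential privacy by composing the sensitivities of trusted primitives. They reject some private programs, but one could hope that every efficient private algorithm can be *rewritten* as an efficient well-typed program of similar privacy cost. We refute this, without complexity assumptions, for a Lipschitz-sound core of Duet and a large class of its extensions.

The task is to estimate the rank over 𝔽₂ of an n × n data matrix to within βn, for a small constant β. Gaussian elimination and Laplace noise solve it with ε = O(1/n). In the core language, every term that approximates the rank has certified sensitivity Ω(n^{1/3}), whatever its running time. Now build programs from such terms using the Gaussian, Laplace, exponential and sparse vector mechanisms, composition, and unnested subsampling. If its selection steps have polynomially many candidates, any such program that solves the task is charged ε = Ω̃(n^{-3/4}).

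The gap survives the addition of arbitrary real-valued Lipschitz primitives of bounded arity. One such primitive makes the rank typeable with sensitivity 1. But polynomial-time programs still need sensitivity n^{1/3-o(1)} and ε ≥ n^{-3/4-o(1)}, and coming within a constant factor of the optimum takes time exp(n^{Ω(1)}).

## 1 Introduction

Privacy proofs are easy to get wrong, so there is good reason to have a machine check them. Fuzz [1] showed that linear types can bound the sensitivity of a query. Near et al.'s Duet [2] extended the approach to matrices, clipping and modern composition theorems. Duet was motivated by the gap between the best known private algorithms and those that can be verified automatically, and it closed that gap for several learning algorithms.

Can the gap be closed in general? A rejected program does not answer this question, because a different program for the same task may be accepted. A negative answer must cover every well-typed program. To say something about the method, it should also survive extensions of the library.

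We give such an answer. Let each individual contribute one row of a binary matrix. The rank of the matrix has sensitivity 1 and takes cubic time to compute. We show that its sensitivity cannot be assembled from small pieces, even if the program may apply arbitrary functions to discrete data at unit cost.

The main idea is to simplify a program along its sensitivity derivation. We approximate each intermediate value by a function of few rows. Whenever too many rows matter, we lower the sensitivity to all of them by the same amount. This changes the value by an amount proportional to the square root of the number of rows, whereas the derivation has paid for each row separately. So a well-typed query has nearly the same mean on two distributions that agree on small sets of rows. The rank does not.

**Contributions.**

- We prove that bounded independence fools circuits with certified sensitivities, at any depth (Theorem 4.1).
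- We prove polynomial lower bounds on the certified sensitivity of the rank (Theorem 3.2). For Duet's style of primitives the bound does not depend on running time. For extended libraries with row-by-row clipping, the exponent 1/2 that we obtain is optimal.
- We lift these bounds to adaptive private programs, with unlimited post-processing and any number of mechanism calls (Theorem 3.3).

## 2 Preliminaries

### 2.1 Background: Differential Privacy

A database is a matrix x ∈ {0,1}^{n×n}. Neighbors differ in one row, and rank is always taken over 𝔽₂. A mechanism is (ε,δ)-differentially private if its output laws on neighbors satisfy P(S) ≤ e^ε Q(S) + δ for every event S.

A mechanism is ρ-zCDP if its Rényi divergences on neighbors satisfy D_λ(P‖Q) ≤ λρ for all λ > 1. Pure ε-differential privacy implies (ε²/2)-zCDP [3]. We write H²(P,Q) = ∫(√dP − √dQ)². Then H is a metric, H² is jointly convex, and H² ≤ D₂ = ln(1 + χ²).

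### 2.2 Related Work

**Linear Type Systems.** Systems after Duet improve precision for products and sums [4], add vector metrics [5], or target imperative code [6]. We know of no published lower bound on the time or budget needed by all well-typed programs for a task.

**Restricted Interfaces.** Linder et al. [7] prove query lower bounds for privately evaluating a black-box function. Our function is fixed and known to the programmer. Asi et al. [8] prove lower bounds for selection from noisy aggregates. Leeman and Manurangsi [9] study what Gaussian noise can do when every query of low *true* sensitivity is available. We ask which of those queries can be certified.

**Circuit Lower Bounds.** The closest result in spirit is Tardos's separation of monotone and general circuits [10], which builds on Razborov's approximation method [11]. Ikenmeyer et al. [12] derive from it a price for hazard-freeness. Limits of networks that are Lipschitz by construction appear in [13, 14]. Our gate-by-gate approximation follows Razborov's pattern. The rule of lowering all weights together comes from the Misra–Gries algorithm for frequent items [15].

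### 2.3 Our Approach

We use one property of the type system: it knows primitives only through their declared sensitivities. Better inference or new connectives with that property cannot evade the bounds.

The results have three limitations:

1. They do not cover numeric primitives that share one sensitivity among several results, such as Fuzz's conditional swap. Nor do they cover trusted primitives of unbounded numeric arity, since the rank itself could be one.
2. The privacy theorem omits nested subsampling and the sinh-normal mechanism.
3. The privacy gap occurs at small budgets, such as those available to one statistic among many. A constant zCDP budget pays for Θ(n²) rank estimates, but for only Õ(n^{3/2}) separately verified polynomial-time estimates in the core language.

## 3 A Model of Verified Privacy

### 3.1 Challenges

**Discrete Computation.** Duet's `discf` permits any computation on discrete data, provided that a numeric result is charged for its whole range. Every Boolean function of the database is therefore available, so Boolean circuit lower bounds do not apply directly.

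**Depth.** A loop can run for exponentially many steps. We cannot afford a fixed approximation error per step.

**Histograms.** Duet's `conv` turns a clipped row into many reals that share one unit of sensitivity. Each coordinate may then be fully sensitive to every row.

### 3.2 Sensitivity Language

An *atom* is either a discrete value, with the 0/1 metric, or a vector in a Euclidean space, such as a real number. Fix an arity a ≥ 2. The positive constants c and C below depend only on a.

A *modulus* is a function N(Δ) = max_{ω∈Ω} ω·Δ, where Ω is a compact set of nonnegative vectors. Moduli are monotone, subadditive and positively homogeneous. A modulus is *linear* if Ω is a single vector.

The library may contain any primitives of the following kinds, computable or not. Here Δ denotes the change in an atom.

| Kind | Function | Declared sensitivity |
|---|---|---|
| Discrete | any number of discrete atoms to one discrete atom | Δ ≤ max_j Δ_j |
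| Convert | a discrete atom to a Euclidean atom, with image of diameter at most D | Δ ≤ DΔ₁ |
| Spread | a discrete atom to a tuple of reals, with image of ℓ_p-diameter at most D, 1 ≤ p ≤ ∞ | ‖Δ‖_p ≤ DΔ₁ |
| Numeric | at most a Euclidean atoms to one Euclidean atom | Δ ≤ N(Δ₁,…,Δ_a) |

Numeric primitives are total, and their declarations must be true. A nonlinear modulus is allowed only if the result is real. Constants are included.

Terms are built with Duet's functions, products, sums and bounded loops. They may also use the matrix operations that only arrange atoms: creation, indexing, maps, folds with nonexpansive accumulators, and changes of norm. Indices, loop bounds and branch conditions are public. The term may depend arbitrarily on n and on public values.

The typing rules for these constructs never inspect a base type. Hence the usual proof of metric preservation [1] gives the following property, which any further rule must also preserve.

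> **Modularity.** Interpret the base types as arbitrary extended metric spaces, and the primitives as arbitrary maps obeying their declarations. Then a closed term of type τ ⊸_s τ′ denotes an s-Lipschitz map.

By the *core of Duet* we mean the case in which all moduli are linear. Duet's arithmetic has this form: even `min` is charged the sum of its arguments' sensitivities. Its `clip`, its unbounded gradient and `discf` on discrete arguments are Discrete primitives. Its `conv` and Lipschitz gradient are Spread primitives, preceded by Discrete ones. We treat data-dependent naturals as reals.

A few rules printed in [2], such as those for `mod` and for discretizing a real, are not Lipschitz bounds. Combined with scaling they certify false sensitivities, and we omit them.

Only primitives inspect atoms, so a term makes the same sequence of calls on every database. We call this straight-line program a *query*. Its *size* is the number of atoms it produces or outputs, which is at most its running time.

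**Certified sensitivity.** To compute the sensitivity of a query to row i, put Δ = 1 on the entries of that row and Δ = 0 on the other entries. Propagate these numbers, taking equality in the Discrete, Convert and Numeric declarations. At a Spread call e, give output j the number Dξ_{e,j}Δ₁, where ξ_e ≥ 0 and ‖ξ_e‖_p ≤ 1.

Let σ(i) be the supremum, over all such ξ, of the norm of the numbers at the output. Choosing ξ from the actual changes shows that σ(i) bounds the true sensitivity to row i.

**Lemma 3.1.** *If a term is typed with sensitivity s in the database, then σ(i) ≤ s for all i.*

*Proof.* Fix ξ. Interpret an atom as a pair consisting of a symbolic expression and a nonnegative number. The distance is the difference of the numbers if the expressions agree, and ∞ otherwise. A primitive extends the expression and propagates the number as above. We identify calls with the same expression, and drop arguments that a declaration ignores.

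These maps obey their declarations, since |N(Δ) − N(Δ′)| ≤ N(|Δ − Δ′|). Now compare the input whose numbers are all 0 with the input whose numbers are 1 on row i. They are at distance 1, and modularity gives the claim. ∎

### 3.3 Privacy Language

A *private program* makes a bounded, adaptively chosen sequence of calls. It may compute freely on their answers. There are two kinds of call.

- A **basic call** applies a mechanism 𝒦 to a query. The query's result lies in a Euclidean space (as an atom or a tuple of reals) or in ℓ_∞^K. We require D₂(𝒦(u)‖𝒦(v)) ≤ 2η‖u − v‖² for all values u and v of the query. The cost to row i is ησ(i)².
- A **sampled call** secretly draws γn rows uniformly without replacement. On those rows alone, it runs a program of basic calls with cost ρ′ ≤ 1. The cost to each row is γ²ρ′.

A program has *cost* ρ if, for every row and every sequence of answers, the costs to that row sum to at most ρ. This accounts for sequential composition, and for parallel composition over rows.

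The Gaussian and Laplace mechanisms are Euclidean basic calls. The exponential mechanism and `above-threshold` are ℓ_∞ basic calls, with K the number of candidates. In each case our cost is at most Duet's zCDP charge.

If Duet's rules charge such a program (ε,δ), and all δ parameters are at most 1/2, then **ρ ≤ ε²/2**. This holds for each mechanism and for the conversion from zCDP. It is preserved by the sequential, advanced, parallel and sampling rules. A lower bound on √ρ is therefore a lower bound on the verified ε.

### 3.4 Rank by Example

A program can compute the rank with one Discrete call and then convert it. The result has range n, so the certified sensitivity is n.

A powerful library does better. Map row i to the vector e_{i,x_i}/√2, with one coordinate for each pair of a position and a row value, and add these vectors. Databases differing in d rows are mapped to points at distance √d. Their ranks differ by at most d ≤ √n·√d. By McShane's extension theorem, a √n-Lipschitz Numeric primitive recovers the rank. This query has size O(n), sensitivity √n and no Spread calls.

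Finally, add `min` with the nonlinear modulus max(Δ₁,Δ₂). Then

$$\operatorname{rank}x=\min_A\Big(\operatorname{rank}A+\sum_i\mathbf 1[x_i\ne A_i]\Big)$$

is typed with sensitivity 1. The same formula works for every real-valued 1-sensitive query, but it has size 2^{Θ(n²)}.

### 3.5 Metatheory

Write L = ln(8nT). There is an absolute constant β > 0 such that the following two theorems hold for all large n.

**Theorem 3.2 (Sensitivity).** *Suppose a real-valued query of size T is within βn of the rank on every database, and has σ(i) ≤ s for all i.*

1. *If all moduli are linear, then s ≥ c·n^{1/3}, regardless of T.*
2. *If every Spread call is computed from at most k rows, then s ≥ c·2^{-k} n^{1/2}/L^{3/2}.*
3. *In all cases, s ≥ n^{1/3}·2^{-C√L}. If T ≤ exp(n^{1/8}), then also s ≥ c·ln n.*

The second example of Section 3.4 shows that the exponent in part 2 is optimal.

**Theorem 3.3 (Privacy).** *Suppose a private program of cost ρ estimates the rank to within βn, with probability at least 2/3, on every database. Let T bound the size of each query, and let K ≥ 1 bound the dimension of each ℓ_∞ query.*

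1. *If all moduli are linear and ln 2K ≤ n/ln³n, then n√ρ ≥ c·(n/ln 2K)^{1/4}, regardless of T.*
2. *If every Spread call is computed from at most k rows, then n√ρ ≥ c·2^{-k} n^{1/4}/L^{3/2}.*
3. *In all cases, n√ρ ≥ n^{1/4}·2^{-C√L}. If T ≤ exp(n^{1/8}), then also n√ρ ≥ c·ln n.*

By comparison, adding noise directly to the rank achieves n√ρ = O(1). The proofs are in Appendix B.

## 4 Tools for Lipschitz Circuits

For w ∈ [0,∞)^m, let d_w(z,z′) be the sum of w(i) over the coordinates on which z, z′ ∈ {0,1}^m differ. A function f is *w-Lipschitz* if ‖f(z) − f(z′)‖ ≤ d_w(z,z′). Such a function depends only on the support of w.

A *circuit* is a sequence of at most T Euclidean-valued functions on {0,1}^m, called nodes. Each node g has a weight vector s_g and is of one of two kinds.

- A *leaf* is any function of the bits in a set I, with image of diameter at most D. Its weights are s_g = D·1_I.
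- A *gate* applies a Numeric primitive to earlier nodes g₁,…,g_a. Its weights are s_g(i) = N(s_{g₁}(i),…,s_{g_a}(i)).

Each node g is s_g-Lipschitz. Let ν be the uniform distribution on {0,1}^m. A distribution is *r-wise uniform* if it agrees with ν on every set of r coordinates.

**Theorem 4.1.** *Let μ be r-wise uniform, where 1 ≤ r ≤ m and m ≥ 2. Every real-valued node g satisfies*

$$|\mathbb E_\mu g-\mathbb E_\nu g|\le C\lambda\,\|s_g\|_1/\sqrt r,$$

*where λ = 1 if all moduli are linear, and λ = ln^{3/2}(8mT) otherwise.*

The weights must come from the circuit. The next section shows that the conclusion fails for true sensitivities.

## 5 Case Study: Matrix Rank

### 5.1 Two Distributions

The *square* of a binary linear code is the span of the coordinatewise products of pairs of codewords. By Theorem A.1, for a constant α > 0 and each large m, there is a code of length m and dimension κ ≥ αm whose square has minimum distance greater than r = ⌈αm⌉.

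Let G be its κ × m generator matrix. Let μ be uniform on the dual of the square, so that μ is r-wise uniform. Define

$$A(z)=\begin{pmatrix}I_m&\operatorname{diag}(z)G^{\mathsf T}\\ G&0\end{pmatrix}.$$

The bit z_i affects only row i.

Let m ≤ n/2 and M = ⌊n/(2m)⌋. Form the block-diagonal matrix with blocks A(z¹),…,A(z^M), and pad it with zeros to size n × n. Then reorder its rows by a uniformly random permutation π. Write Λ_ℓ for the positions of the m rows affected by z^ℓ.

In the distribution **Low**, the z^ℓ are drawn independently from μ. In **High**, they are drawn independently from ν. Set β = α/40.

**Lemma 5.1.** *Under Low, the rank is Mm. Under High, its mean is at least Mm + 5βn, and it exceeds Mm + 2βn with probability 1 − O(1/n).*

### 5.2 What Queries Can See

For a real-valued query q, let gap(q) = |𝔼_Low q − 𝔼_High q|.

**Proposition 5.2.** *A query of size T satisfies gap(q) ≤ ζ‖σ‖₁ for each of the following choices:*

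1. *ζ = C(1/M + 1/√m), if all moduli are linear.*
2. *ζ = C(1/k + 2^k L^{3/2}/√m), for any integer k ≥ 1. The term 1/k may be omitted if every Spread call is computed from at most k rows.*
3. *ζ = 2^{C√L}(1/M + 1/√m).*

The random permutation deals with histograms. A Spread call on many rows is expensive, so it contributes little. A Spread call on few rows sees very few bits of any one block.

## 6 Conclusion

The sensitivity of the rank has a one-line proof, but none of the languages studied here can exploit it efficiently. The core of Duet cannot express a low-sensitivity approximation at all. Extensions that can express one need time exp(n^{Ω(1)}) to reach constant sensitivity. It remains to find the exact exponents, and to decide whether numeric primitives with several results change the picture.

## A Theorems & Lemmas

**Theorem A.1 (Randriambololona [16]).** *There is α > 0 such that, for each large m, some binary linear code of length m has dimension at least αm and a square of minimum distance greater than ⌈αm⌉.*

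Theorem 1 of [16] gives such codes for an infinite sequence of lengths. The explicit family following Theorem 17 there uses the curves of a recursive tower, whose steps have bounded degree. Consecutive lengths therefore have bounded ratio, and padding with zeros gives all large m after decreasing α.

**Theorem A.2 (Pinelis [17]).** *Let (S_j) be a Hilbert-space martingale starting at 0, with at most r increments, each of norm at most 1. Then Pr[max_j ‖S_j‖ ≥ W] ≤ 2exp(−W²/(2r)).*

**Lemma A.3 (Shrinking).** *Let f be w-Lipschitz, where w has at most r nonzero entries, and let W > 0. There are functions f_θ for θ ≥ 0, and a set B ⊆ {0,1}^m, such that under every r-wise uniform distribution:*

1. *f_θ is (w − θ)₊-Lipschitz;*
2. *𝔼‖f − f_θ‖ ≤ θ√r;*
3. *Pr[B] ≤ 2exp(−W²/(2r)), and outside B we have ‖f − f_θ‖ ≤ θW for all θ.*

*Proof.* Order the support so that w(1) ≥ … ≥ w(k) > 0. Put F_j = 𝔼_ν[f | z₁,…,z_j] and U_j = (F_j − F_{j−1})/w(j). The U_j are martingale differences of norm at most 1.

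Let b₀ = 1, b_j = (1 − θ/w(j))₊ for 1 ≤ j ≤ k, and b_{k+1} = 0. This sequence is nonincreasing. Define

$$f_\theta=\sum_{j=0}^k(b_j-b_{j+1})F_j .$$

Flipping bit i changes F_j by at most w(i), and does not change it if j < i. So it changes f_θ by at most b_i w(i) = (w(i) − θ)₊. This proves part 1.

Next,

$$f-f_\theta=\sum_{j=1}^k\min(w(j),\theta)\,U_j .$$

Orthogonality gives part 2 under ν. The coefficients are nonincreasing and at most θ, so summation by parts gives ‖f − f_θ‖ ≤ θ·max_j ‖U₁ + … + U_j‖. Theorem A.2 now gives part 3 under ν.

All these quantities depend on at most r bits, so they have the same law under every r-wise uniform distribution. ∎

The next lemma is a form of the known subadditivity of Hellinger distance (see Jayram [18]). We include a proof.

**Lemma A.4 (Adaptive comparison).** *Let P and Q be laws of finite sequences. Let H_j be the Hellinger distance between their j-th conditional laws, given the past. Then TV(P,Q) ≤ 2(𝔼_Q Σ_j H_j²)^{1/2}.*

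*Proof.* Work under Q. Let Y_j be the square root of the j-th conditional likelihood ratio. Given the past, 𝔼(1 − Y_j) = H_j²/2 and 𝔼(1 − Y_j)² ≤ H_j².

Put Z = Y₁⋯Y_{j−1} and ψ(t) = (1 − t)₊². If Z ≥ 1, then ψ(ZY_j) ≤ (1 − Y_j)². If Z < 1, then ψ(ZY_j) ≤ ((1 − Z) + Z(1 − Y_j))². In both cases the conditional mean of ψ(ZY_j) is at most ψ(Z) + H_j².

Hence the full product Z satisfies 𝔼ψ(Z) ≤ 𝔼Σ_j H_j². Finally, TV(P,Q) = 𝔼(1 − Z²)₊ ≤ 2(𝔼ψ(Z))^{1/2}. ∎

**Lemma A.5 (Concentration).** *Suppose that changing row i changes F by at most σ(i). Under Low and under High, 𝔼‖F − 𝔼F‖² is at most Cm‖σ‖₂² if F is Hilbert-valued, and at most Cm‖σ‖₂² ln 2K if F takes values in ℓ_∞^K.*

*Proof.* Reveal π one position at a time, in decreasing order of σ(i). Two choices at position i can be coupled by a swap with a later position. So the martingale increment has norm at most 2σ(i).

Then reveal the independent strings z¹,…,z^M. The increment for z^ℓ has norm at most Σ_{i∈Λ_ℓ} σ(i). These bounds are predictable, and by Cauchy–Schwarz their squares sum to at most (m + 4)‖σ‖₂² in all.

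Orthogonality gives the Hilbert case. Azuma's inequality and a union bound over the coordinates give the other. ∎

## B Proofs

### B.1 Proof of Theorem 4.1

Put h = ⌊r/a⌋, so that r/a < h + 1 ≤ m. We attach to each node a vector v_g, a *floor* t_g, and two further vectors:

- v_g = s_g at a leaf, and v_g(i) = N(u_{g₁}(i),…,u_{g_a}(i)) at a gate;
- t_g is the (h+1)-st largest entry of v_g;
- u_g = max(v_g, t_g) and w_g = u_g − t_g.

Thus w_g has at most h nonzero entries. At a gate, write t⁻ = N(t_{g₁},…,t_{g_a}). The vector v_g − t⁻ is nonnegative and has at most ah ≤ r nonzero entries. In particular t_g ≥ t⁻.

We construct a w_g-Lipschitz approximation g̃ to each node g. For a leaf on at most h bits, take g̃ = g. For any other leaf, t_g = D, and we take a constant from its image. In both cases ‖g − g̃‖ ≤ t_g.

At a gate we first construct a (v_g − t⁻)-Lipschitz function ĝ. We then let g̃ = ĝ_θ, using Lemma A.3 with θ = t_g − t⁻. This function is w_g-Lipschitz. Since g̃ depends on at most r bits, **𝔼_μ g̃ = 𝔼_ν g̃**.

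**Case 1: all moduli are linear.** At a gate g = φ(g₁,…,g_a), let ĝ = φ(g̃₁,…,g̃_a). By linearity it is (v_g − t⁻)-Lipschitz. Induction and Lemma A.3 give, under both μ and ν,

$$\mathbb E\|g-\tilde g\|\le \sqrt r\,t^-+\sqrt r\,\theta=\sqrt r\,t_g .$$

We also claim that

$$(h+1)t_g+\|w_g\|_1\le\|s_g\|_1 .$$

This holds at leaves. At a gate, linearity gives it with t⁻ and v_g − t⁻ in place of t_g and w_g. Raising the floor by θ lowers at least h + 1 entries by θ, so the inequality is preserved.

Hence |𝔼_μ g − 𝔼_ν g| ≤ 2√r·t_g ≤ 2a‖s_g‖₁/√r.

**Case 2: general moduli.** Put L₀ = ln(8mT) and W = √(2rL₀). As we proceed, we discard the exceptional sets of Lemma A.3 for each ĝ and each g̃. Their total probability, under μ or ν, is at most 4T·e^{−L₀} = 1/(2m). Call the remaining points *good*. We maintain the invariant

$$\|g-\tilde g\|\le aWt_g\quad\text{on good points.}\tag{1}$$

It suffices to find ĝ within aWt⁻ of g on good points, since shrinking adds at most W(t_g − t⁻). If the modulus is linear, the construction of Case 1 does this.

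Otherwise g is real-valued. Fix good points z and z′, and fix ω ∈ Ω. Write t = (t_{g_j})_j and θ′ = t⁻ − ω·t ≥ 0. For each j with ω_j > 0, apply (1) to g_j, and apply Lemma A.3 to g̃_j with parameter θ′/ω_j. This gives

$$\omega_j\|g_j(z)-g_j(z')\|\le 2aW\omega_jt_{g_j}+2W\theta'+d_{(\omega_jw_{g_j}-\theta')_+}(z,z').$$

Coordinatewise, we have

$$\sum_j(\omega_jw_{g_j}-\theta')_+\le\Big(\sum_j\omega_jw_{g_j}-\theta'\Big)_+=\Big(\sum_j\omega_ju_{g_j}-t^-\Big)_+\le v_g-t^- .$$

Sum over j and maximize over ω to obtain

$$|g(z)-g(z')|\le 2aWt^-+d_{v_g-t^-}(z,z').$$

The function

$$\hat g(z)=aWt^-+\min_{z'\text{ good}}\big(g(z')+d_{v_g-t^-}(z,z')\big)$$

is therefore within aWt⁻ of g on good points, and it is (v_g − t⁻)-Lipschitz. This establishes (1).

It remains to bound the floor of the output node g. For each node f, choose h + 1 coordinates carrying the largest entries of v_f. Let R consist of J = ⌈(am/r) ln 2T⌉ independent uniform coordinates.

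With probability greater than 1/2, R meets every chosen set. By Markov's inequality, with probability at least 1/2,

$$\sum_{i\in R}s_g(i)\le 2J\|s_g\|_1/m\le 4aL_0\|s_g\|_1/r .$$

Fix an R with both properties. We show by induction that every node f satisfies

$$t_f\le\max_{i\in R}u_f(i)\le\sum_{i\in R}s_f(i).$$

Since R meets the chosen set, u_f and v_f have the same maximum on R. This settles the leaves. At a gate, for i ∈ R, monotonicity and subadditivity give

$$v_f(i)\le N\Big(\sum_{i'\in R}s_{f_1}(i'),\dots,\sum_{i'\in R}s_{f_a}(i')\Big)\le\sum_{i'\in R}s_f(i').$$

Thus t_g ≤ 4aL₀‖s_g‖₁/r.

Finally, clamp g̃ to the interval [min g, max g], which has length at most ‖s_g‖₁. This preserves (1) and the equality of the two means of g̃. We conclude that

$$|\mathbb E_\mu g-\mathbb E_\nu g|\le 2aWt_g+\|s_g\|_1/m\le CL_0^{3/2}\|s_g\|_1/\sqrt r .\qquad∎$$

### B.2 Proof of Lemma 5.1

Block elimination gives rank A(z) = m + rank S, where S = G diag(z) Gᵀ. Each entry of S is the inner product of z with a product of two codewords. So S = 0 under μ.

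For uniform z, we may assume G = (I_κ | G′). Then, for j ≤ κ, the bit z_j affects only the entry (j,j) of S. Let S_j be the leading j × j submatrix, and fix all bits except z_j.

Suppose both values of z_j gave rank S_j = rank S_{j−1}. The first j − 1 rows of S_j would then span both versions of its last row, and hence their difference e_j. Deleting the last column would lower the rank of those rows, giving rank S_{j−1} < rank S_j. This is a contradiction.

So each step raises the rank with probability at least 1/2, and 𝔼 rank S ≥ κ/2. Since M ≥ n/(4m), the mean rank under High is at least Mm + αn/8 = Mm + 5βn.

Each of at most n independent bits changes the rank by at most 1. The variance is therefore at most n, and Chebyshev's inequality finishes the proof. ∎

### B.3 Proof of Proposition 5.2

For a Convert or Spread call e, let I_e be the set of rows from which its argument is computed, and let D_e be its declared diameter. For a Convert call, set ξ_e = 1.

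Composing the Numeric moduli gives a monotone, subadditive, positively homogeneous function N* of the changes in the outputs of these calls. It bounds the change in q, and

$$\sigma(i)=\sup_\xi N^*\big((D_e\xi_{e,j}\mathbf 1[i\in I_e])_{e,j}\big).\tag{2}$$

**Removing large calls.** Given b > 0, replace each Spread call with |I_e| > b by a constant from its image. We have 1[|I_e| > b] ≤ b⁻¹ Σ_i 1[i ∈ I_e]. So by (2), the query changes by at most ‖σ‖₁/b on every input. Its certified sensitivities do not increase.

**Changing one block.** Fix π, and pass from High to Low by changing the law of one z^ℓ at a time. At step ℓ, fix the other blocks. The modified query is then a circuit in z^ℓ, whose leaves are the outputs of the Convert and Spread calls.

Let k_{e,ℓ} = |I_e ∩ Λ_ℓ|. A Spread call e now takes at most 2^{k_{e,ℓ}} values. The diameter of each coordinate is at most the sum, over these values, of its deviations from one fixed value. So the vector of diameters has ℓ_p-norm at most 2^{k_{e,ℓ}}D_e.

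Let s^ℓ be the weight vector at the output of this circuit, indexed by Λ_ℓ. By Theorem 4.1, step ℓ changes the mean by at most Cλ‖s^ℓ‖₁/√m. If k_{e,ℓ} ≤ k for every remaining Spread call, then (2) gives

$$s^\ell(i)\le 2^k\sigma(i)\qquad(i\in\Lambda_\ell).\tag{3}$$

The sets Λ_ℓ are disjoint. Each is a uniformly random set of m ≤ n/M positions, so

$$\mathbb E_\pi\binom{k_{e,\ell}}{j}\le\frac{(|I_e|/M)^j}{j!}.\tag{4}$$

**Part 1.** Here N* is linear. Let y_e be the largest contribution of call e to N*, over all choices of ξ_e. Then σ(i) = Σ_{e: i∈I_e} y_e and ‖σ‖₁ = Σ_e y_e|I_e|.

A Convert call contributes at most y_e k_{e,ℓ} to ‖s^ℓ‖₁. A Spread call contributes at most y_e k_{e,ℓ} 2^{k_{e,ℓ}}.

Take b = M. The identity $k2^k=2\sum_j j\binom kj$ and (4) give 𝔼[k_{e,ℓ} 2^{k_{e,ℓ}}] ≤ 6|I_e|/M for each remaining Spread call. Hence the bounds on ‖s^ℓ‖₁ sum to at most 6‖σ‖₁ in expectation over π. Adding the error 2‖σ‖₁/M from removing large calls proves part 1.

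**Part 2.** Take b = k and use (3). If every Spread call has |I_e| ≤ k, nothing is removed.

**Part 3.** Take b = M·exp(−2√L) and k = ⌈√L⌉. By (4) and a union bound, the probability that some remaining Spread call has some k_{e,ℓ} ≥ k is at most TM·exp(−2L) ≤ 1/n.

For those permutations, bound the difference of means by ‖σ‖₁. For the others, use (3). The result is

$$\operatorname{gap}(q)\le\|\sigma\|_1\Big(\frac{2\exp(2\sqrt L)}{M}+\frac1n+\frac{C2^kL^{3/2}}{\sqrt m}\Big),$$

which has the stated form. ∎

### B.4 Proof of Theorem 3.2

By Lemma 5.1, an accurate query has gap(q) ≥ 3βn. Since ‖σ‖₁ ≤ sn, Proposition 5.2 gives s ≥ 3β/ζ.

For part 1 and the first claim of part 3, take m = ⌈n^{2/3}⌉. For part 2, take m = ⌊n/2⌋. For the last claim, use Proposition 5.2(2) with m = ⌊n/2⌋ and k = ⌊(log₂ n)/32⌋. ∎

### B.5 Proof of Theorem 3.3

Set γ₀ = α/6. If a sampled call has rate γ ≥ γ₀, regard its sample as public randomness and its body as a sequence of basic calls. This leaves the output law unchanged and multiplies the cost by at most γ₀⁻². We may therefore assume that every sampled call has γ < γ₀.

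Let ζ be a bound from Proposition 5.2, applied with size 3T, and put

$$\tau^2=\zeta^2+\frac{m\ln 2K}{n}+n2^{-r}.$$

Fix a call. Let P_x be the law of its answer on database x, let P̄ = 𝔼_High P_X, and let ρ(i) be its cost to row i. We claim that, for X drawn from Low or from High,

$$\mathbb E\,H^2(P_X,\bar P)\le C\tau^2n\sum_i\rho(i).\tag{5}$$

**Case 1: a basic call.** Draw Y independently from High. By convexity,

$$\mathbb E H^2(P_X,\bar P)\le 2\eta\,\mathbb E\|q(X)-q(Y)\|^2 .$$

Any linear functional of norm 1 can be applied to q using gates with linear moduli. The result is a real-valued query of size at most 3T with certified sensitivities at most σ. Proposition 5.2 therefore gives

$$\|\mathbb Eq(X)-\mathbb Eq(Y)\|\le\zeta\|\sigma\|_1\le\zeta\sqrt n\,\|\sigma\|_2 .$$

Lemma A.5 bounds the deviations of q(X) and q(Y) from their means. Since ρ(i) = ησ(i)², this proves (5).

**Case 2: a sampled call.** Rényi composition, including its form with adaptively chosen costs [19], shows that the body has D₂ ≤ 2ρ′ on neighboring samples. Hence it has H² ≤ 2ρ′ and χ² ≤ exp(2ρ′) − 1 ≤ 7ρ′.

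Let x and x′ differ in row i. Split according to whether row i is sampled:

$$P_x=(1-\gamma)U+\gamma V,\qquad P_{x'}=(1-\gamma)U+\gamma V' .$$

Replacing row i by a random unsampled row couples the samples that contain i with those that do not. By convexity, χ²(V‖U) and χ²(V′‖U) are at most 7ρ′. Since γ ≤ 1/2,

$$H^2(P_x,P_{x'})\le\gamma^2\int\frac{(dV-dV')^2}{dU}\le 28\gamma^2\rho' .$$

Apply Lemma A.5 to the Hilbert-valued map x ↦ √dP_x. For an independent copy X′ of X, we obtain

$$\mathbb EH^2(P_X,\mathbb EP_X)\le\mathbb EH^2(P_X,P_{X'})\le Cmn\gamma^2\rho' .$$

Next we compare the two averaged laws. Fix the sample. Counting as in (4), the probability over π that it contains at least r positions of some Λ_ℓ is at most

$$M(\gamma_0m)^r/r!\le M2^{-r}.$$

Outside this event, the sampled rows have the same law under Low and High. On this event, the triangle inequality bounds H² between any two output laws of the body by 2ρ′(γn)². Joint convexity gives

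$$H^2(\mathbb E_{\rm Low}P_X,\bar P)\le 2M2^{-r}n^2\gamma^2\rho' .$$

Since Σ_i ρ(i) = nγ²ρ′, these two estimates and the triangle inequality prove (5).

**Composition.** Define a reference run that answers each call from its law P̄. This run is independent of X, so (5) applies to every call it makes. Its costs, summed over calls and rows, are at most nρ.

Apply Lemma A.4 for each database, and then average over X. Under Low and under High, the program's output is within total variation Cτn√ρ of the reference output.

By Lemma 5.1, an accurate program outputs at most Mm + βn with probability at least 2/3 under Low, and at most 1/3 + o(1) under High. Therefore

$$n\sqrt\rho\ge c/\tau .$$

For part 1, take m = ⌈√(n/ln 2K)⌉. The hypothesis on K gives m ≥ ln^{3/2} n, so the term n2^{−r} is negligible and τ² ≤ C√((ln 2K)/n).

For parts 2 and 3, take m = ⌈√n⌉, and note that we may assume K ≤ T. Proposition 5.2(2) gives τ ≤ C·2^k L^{3/2} n^{−1/4} under the hypothesis of part 2. Proposition 5.2(3) gives τ ≤ 2^{C√L} n^{−1/4} in general. If T ≤ exp(n^{1/8}), then Proposition 5.2(2) with k = ⌊(log₂ n)/32⌋ gives τ ≤ C/ln n. ∎
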